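# The Convergence Threshold of α Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Vu, Li and Rasmussen proved that α belief propagation (α-BP) converges on a binary pairwise model when a matrix that dominates its Jacobian has norm less than one. We determine how far convergence extends beyond this contraction regime. Let $0<\alpha\le1$, and consider Ising models with degrees at most $d\ge3$ and couplings at most $\beta$ in absolute value. Once $d/\alpha$ exceeds an absolute constant, the exact threshold for convergence on all these models, from all initial messages, is
$$\tanh(\alpha\beta)=\min\Big\{\frac{2-\alpha}{d-\alpha},\sqrt{\frac{\alpha}{d-\alpha}}\Big\}.$$
Contraction reaches only $\alpha/(d-\alpha)$. We also give an explicit convergence condition for arbitrary graphs and finite alphabets, which every positive pairwise model satisfies when $\alpha$ is small enough. An additional spectral condition on the signed interactions gives a unique fixed point and a geometric rate.

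## I. Introduction

Many problems in detection, decoding and learning ask for the marginals of a distribution that factorizes over a graph. Belief propagation (BP) computes them exactly on trees. On graphs with cycles it is only an approximation, and its messages may oscillate forever.

Fractional BP [2] and power expectation propagation [3] modify BP by raising each factor to a power. The α-BP algorithm of Liu, Vu, Li and Rasmussen [1] belongs to this family, and equals BP at $\alpha=1$. The main theorem of [1] states that, on a binary model, α-BP converges to a unique fixed point if the largest singular value of a nonnegative matrix $M(\alpha,\theta)$ is less than one.

That theorem follows the contraction approach developed for BP in [4], [5] and for reweighted BP in [6]. The arguments of [5], [6] allow the singular value to be replaced by the spectral radius. Less is known without contraction. Koehler [7] proves convergence of BP on ferromagnets from a particular initialization. Local stability is analyzed in [8]–[10], and the set of fixed points of binary BP in [11]. Double-loop methods [12] obtain descent of the free energy by changing the algorithm.

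Contraction cannot show any benefit from lowering $\alpha$, even on simple examples. On a $d$-regular graph with all couplings of magnitude $\beta$, both the singular value condition and the spectral radius condition read
$$\tanh(\alpha\beta)<\frac{\alpha}{d-\alpha}.\tag{1}$$
Since $\tanh(\alpha\beta)\ge\alpha\tanh\beta$, if (1) fails at $\alpha=1$ then it fails for every $\alpha\in(0,1]$.

We analyze the parallel iteration of [1] without using contraction of the whole update. Our results are as follows.

- **a.** We find the exact convergence threshold for binary models of bounded degree and coupling, provided $d/\alpha$ exceeds an absolute constant (Theorem 1). It is larger than the right side of (1) for every $\alpha<1$, by a factor that is unbounded as $\alpha\to0$.
- **b.** On every positive pairwise model over a finite alphabet, α-BP converges from every initialization for all $\alpha$ in an explicit interval (Theorem 2 and Corollary 1).
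- **c.** Uniqueness and a geometric rate hold under a condition that takes signs into account (Theorem 2). It covers models on $N$ nodes for which the spectral radius of $M$ grows like $\sqrt N$.

All edges share one value $\alpha\in(0,1]$, as in the experiments of [1].

Several of our tools come from earlier work. Eliminating pair marginals from the free energy follows Welling and Teh [13]. The filter in Section IV is a multiplier of Zames–Falb type [14]; see [15] for related methods applied to mirror descent. The instabilities used for sharpness are the α-BP analogues of those known for BP [8]–[10]. Section V tracks an inner variable as in two-time-scale descent–ascent [16], and its one-sided eigenvalue condition has a precedent in [17]. The final passage from descent to convergence adapts the Łojasiewicz argument of [18].

## II. Preliminary

### A. Norms and Divergences

Let $\mathcal A$ be a finite alphabet. Log-messages are functions on $\mathcal A$ modulo constants, with norm $\frac12(\max f-\min f)$. This norm is dual to the $\ell^1$ norm on vectors of sum zero. For a tuple of objects of either kind, $|\cdot|$ denotes the square root of the sum of the squared norms.

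We use three classical facts.

- *Pinsker's inequality.* For probability vectors, $KL(q\|q')\ge\frac12\|q-q'\|_1^2$.
- *Birkhoff's theorem* [19]. If a positive matrix satisfies $A(a,b)A(a',b')\le e^{4k}A(a,b')A(a',b)$ for all indices, then $f\mapsto\log(Ae^f)$ is $\tanh(k)$-Lipschitz in the norm above.
- *Łojasiewicz's inequality* [20]. If $F$ is real analytic near $q_0$, there are $C$ and $\vartheta\in[\frac12,1)$ such that $|F(q)-F(q_0)|^\vartheta\le C|\nabla F(q)|$ near $q_0$.

### B. Graphical Models

A pairwise Markov random field (MRF) on a finite graph $(\mathcal V,\mathcal E)$ is a distribution
$$p(x)\propto\prod_{s\in\mathcal V}\phi_s(x_s)\prod_{(s,t)\in\mathcal E}\phi_{st}(x_s,x_t)$$
with positive potentials. The neighbors of $s$ form the set $\mathcal N(s)$. For an edge $e=(s,t)$, put
$$\beta_e=\frac14\max_{a,a',b,b'}\log\frac{\phi_{st}(a,b)\phi_{st}(a',b')}{\phi_{st}(a,b')\phi_{st}(a',b)},\qquad \tau_e=\tanh(\alpha\beta_e).$$
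The binary models of [1] are the Ising models: $\mathcal A=\{-1,1\}$, $\phi_{st}=e^{\theta_{st}x_sx_t}$ and $\phi_s=e^{\theta_sx_s}$. For them, $\beta_e=|\theta_{st}|$.

## III. α Belief Propagation and Its Free Energy

### A. The Algorithm

The α-BP rule is
$$m^{\rm new}_{ts}(x_s)\propto m_{ts}(x_s)^{1-\alpha}\sum_{x_t}\phi_{st}(x_s,x_t)^\alpha\, m_{st}(x_t)^{1-\alpha}\phi_t(x_t)\prod_{w\in\mathcal N(t)\setminus s}m_{wt}(x_t).$$
It is applied to all directed edges at once, starting from arbitrary positive messages. The beliefs are $q_s\propto\phi_s\prod_tm_{ts}$.

Put $u_{ts}=\alpha\log m_{ts}$, modulo constants, and
$$G_{ts}(q,u)(x_s)=\log\sum_{x_t}\phi_{st}(x_s,x_t)^\alpha q_t(x_t)e^{-u_{st}(x_t)}.$$
With superscripts for time and $G^n=G(q^n,u^n)$, the algorithm becomes
$$u^{n+1}=(1-\alpha)u^n+\alpha G^n,\qquad \alpha\log(q^n_s/\phi_s)=\sum_tu^n_{ts}.\tag{2}$$
Consequently,
$$\log q_s^{n+1}-(1-\alpha)\log q_s^n=\alpha\log\phi_s+\sum_tG^n_{ts}.\tag{3}$$
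The map $G$ is bounded. Hence every trajectory $u^n$ is bounded, and its beliefs stay in a compact set of positive distributions.

### B. The Free Energy

For $e=(s,t)$, write $u_e=(u_{ts},u_{st})$, $G_e=(G_{ts},G_{st})$ and $q_e=(q_s,q_t)$. By Birkhoff's theorem, when the beliefs are held fixed,
$$|G_e(q,u)-G_e(q,u')|\le\tau_e|u_e-u'_e|.\tag{4}$$
So $u_e=G_e(q,u)$ has a unique solution $u_e^*(q_e)$. It is analytic in $q_e$ by the implicit function theorem.

**Lemma 1.** *There is an analytic function $\Phi_e(q_e)$ with $\nabla\Phi_e=u_e^*$.*

*Proof.* Let $Z=\sum_{a,b}\phi_{st}(a,b)^\alpha q_s(a)q_t(b)e^{-u_{ts}(a)-u_{st}(b)}$, and let $\Phi_e$ be the value of $\langle q_e,u_e\rangle+\log Z$ at $u_e=u_e^*$. At that point put $\pi(a,b)=\phi_{st}(a,b)^\alpha e^{-u_{ts}(a)-u_{st}(b)}/Z$. The equation $u_e=G_e$ says that
$$\sum_b\pi(a,b)q_t(b)=1,\qquad\sum_a\pi(a,b)q_s(a)=1.\tag{5}$$
By (5), the derivative of $\langle q_e,u_e\rangle+\log Z$ in $u_e$ vanishes. So does the derivative of $\log Z$ in $q_e$ along vectors of sum zero. Only $u_e^*$ remains. ∎

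Define
$$F(q)=\alpha\sum_s\langle q_s,\log(q_s/\phi_s)\rangle-\sum_e\Phi_e(q_e),\qquad \epsilon^n=u^n-u^*(q^n).$$
Equations (2) and (4) give
$$\nabla_sF(q^n)=\sum_t\epsilon^n_{ts},\qquad |\epsilon_e^{n+1}|\le\big(1-\alpha(1-\tau_e)\big)|\epsilon_e^n|+|u_e^*(q_e^{n+1})-u_e^*(q_e^n)|.\tag{6}$$

Both of our convergence theorems use the following criterion.

**Lemma 2.** *Suppose that, for some $c,C>0$ and all $T<T'$, a trajectory satisfies*
$$c\sum_{n=T}^{T'-1}|q^{n+1}-q^n|^2\le F(q^T)-F(q^{T'})+C\big(|\epsilon^T|^2+|\epsilon^{T'}|^2\big).\tag{7}$$
*Then its messages converge to a fixed point. If $F$ is also strongly convex, the fixed point is unique and the convergence is geometric.*

*Proof.* The right side of (7) is bounded, so the increments of $q^n$ are square summable. By (6),
$$\Sigma_T:=\sum_{n\ge T}|\epsilon^n|^2\le C|\epsilon^T|^2+C\sum_{n\ge T}|q^{n+1}-q^n|^2<\infty.$$
Thus $\epsilon^n\to0$, and (7) gives $\limsup F(q^n)\le\liminf F(q^n)$. Call the limit $F_\infty$.

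Cover the compact set of accumulation points of $q^n$ by finitely many Łojasiewicz neighborhoods. For some $\vartheta\in[\frac12,1)$ and all large $T$, (6) then gives $|F(q^T)-F_\infty|^\vartheta\le C|\epsilon^T|$. Letting $T'\to\infty$ in (7), we obtain $\Sigma_T^\vartheta\le C|\epsilon^T|$.

If some $\epsilon^T$ is zero, the trajectory is at a fixed point. Otherwise
$$|\epsilon^T|=\frac{\Sigma_T-\Sigma_{T+1}}{|\epsilon^T|}\le C\frac{\Sigma_T-\Sigma_{T+1}}{\Sigma_T^\vartheta}\le C'\big(\Sigma_T^{1-\vartheta}-\Sigma_{T+1}^{1-\vartheta}\big),$$
so $\sum|\epsilon^n|<\infty$. Since $|u^{n+1}-u^n|\le2\alpha|\epsilon^n|$, the messages converge. The limit is a fixed point by continuity.

At any fixed point, $u=u^*(q)$ and $\nabla F(q)=0$. Strong convexity therefore gives uniqueness. It also permits $\vartheta=\frac12$, so that $\Sigma_T\le C(\Sigma_T-\Sigma_{T+1})$ and $\Sigma_T$ decays geometrically. ∎

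## IV. Convergence Threshold for a Binary State Space

For an Ising model, identify the function $x\mapsto ux$ with the number $u$, and put
$$r_{st}=\tanh(\alpha\theta_{st}),\qquad H_s=\theta_s+\frac1\alpha\sum_tu_{ts},\qquad y_s=\tanh H_s.$$
Then $y_s$ is the mean of $q_s$, and
$$G_{ts}=\operatorname{artanh}\big(r_{st}\tanh(H_t-u_{st})\big).$$
Up to a constant, $F=\alpha\sum_s(I(y_s)-\theta_sy_s)-\sum_e\Phi_e$, where $I'=\operatorname{artanh}$. Define
$$\tau_c(d,\alpha)=\min\Big\{\frac{2-\alpha}{d-\alpha},\sqrt{\frac{\alpha}{d-\alpha}}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all integers $d\ge3$, all $\alpha\in(0,1]$ and all $\beta>0$.*

*(i) Suppose $d/\alpha\ge C_0$ and $\tanh(\alpha\beta)<\tau_c(d,\alpha)$. On every Ising model with degrees at most $d$, couplings $|\theta_{st}|\le\beta$ and arbitrary fields, α-BP converges to a fixed point from every initialization.*

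*(ii) Suppose $\tanh(\alpha\beta)>\tau_c(d,\alpha)$. On some $d$-regular Ising model with $|\theta_{st}|\le\beta$ and zero fields, α-BP has a nonconstant periodic orbit.*

To prove (i), we multiply (3) by a weighted average of past belief increments and sum over time. Each node then contributes a nonnegative term, and each edge uses at most a $1/d$ share of the terms of its endpoints.

### A. Convergence Below the Threshold

We work with sequences indexed by $\mathbb Z$. Their inner product and $\ell^2$ norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $(Sy)^n=y^{n+1}$ and $\Delta=S-1$. A *filter* is a series $Y=\sum_jY_jS^j$ with geometrically decaying coefficients, and its symbol is $Y(z)$.

A sequence is *eventually constant* if it is constant near $-\infty$ and near $+\infty$. For such a sequence, write $[\varphi]=\varphi(y^{+\infty})-\varphi(y^{-\infty})$.

For real $d\ge3$, set
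$$\eta=\frac4{d-2\alpha},\quad\kappa=\frac{1+\eta}2,\quad\mu=1+\frac\Delta\alpha,\quad K=(1+\kappa-\kappa S^{-1})^{-1},\quad v=K\Delta y.$$
Let $a_0=1/(1+\kappa)\in[\frac27,\frac23]$. The nonzero coefficients of $V=K\Delta$ are $V_1=a_0$ and $V_{-j}=-a_0^2(1-a_0)^j$ for $j\ge0$. They satisfy $\sum V_j=0$ and $\sum jV_j=1$.

The filter $W=\alpha\mu^*V$, where $\mu^*$ is the adjoint, has coefficients $W_j=V_{j+1}-(1-\alpha)V_j$. Therefore
$$W_j\le0\ \ (j\ne0),\qquad W_{-1}\le-a_0^3,\qquad\sum W_j=0,\qquad\sum jW_j=\alpha.$$
Let $y$ be an eventually constant sequence in $(-1,1)$, and let $\varphi$ be smooth and convex. Write $Wy=\sum_j(-W_j)(y-S^jy)$ and apply convexity to each term, keeping the remainder for $j=-1$. This gives
$$\langle\alpha\mu\varphi'(y),v\rangle\ge\alpha[\varphi]+a_0^3\sum_n\big(\varphi(y^{n-1})-\varphi(y^n)-\varphi'(y^n)(y^{n-1}-y^n)\big).\tag{8}$$
In particular, since $I''\ge1$,
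$$\mathcal D(y):=\langle\alpha\mu I'(y),v\rangle-\alpha[I]\ge\tfrac12a_0^3\|\Delta y\|^2.\tag{9}$$

The next lemma concerns a single edge driven by arbitrary beliefs. It is proved in Subsection B.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $d\ge\max\{3,C_0\alpha\}$ be real, and let $e=(s,t)$ satisfy $|r_{st}|\le\tau_c(d,\alpha)$. Let $y=(y_s,y_t)$ be an eventually constant sequence in $(-1,1)^2$. Define*
$$G^n=G_e(y^n,u^n),\qquad u^{n+1}=(1-\alpha)u^n+\alpha G^n,$$
*with $u^n=u_e^*(y^n)$ near $-\infty$. Then*
$$\langle G,v\rangle\le[\Phi_e]+\frac{\mathcal D(y_s)+\mathcal D(y_t)}d.\tag{10}$$

*Proof of Theorem 1(i).* Choose a real $d'>d$ with $\tanh(\alpha\beta)\le\tau_c(d',\alpha)$, and define the filters using $d'$. Constants in this proof may depend on the model and on $\alpha$.

Fix $T<T'$. Let $\hat y$ agree with the trajectory on $[T,T']$ and be constant on $(-\infty,T]$ and on $[T',\infty)$. Let $\hat u,\hat G$ be the edge sequences driven by $\hat y$ as in Lemma 3. Put $v=K\Delta\hat y$ and
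$$\mathcal R_s=\alpha\mu\big(I'(\hat y_s)-\theta_s\big)-\sum_t\hat G_{ts}.$$
Sum (10) over the edges, and use $\sum_nv^n=y^{T'}-y^T$ and (9). We get
$$\langle\mathcal R,v\rangle\ge[F]+(1-d/d')\sum_s\mathcal D(\hat y_s)\ge F(q^{T'})-F(q^T)+c\|\Delta\hat y\|^2.\tag{11}$$

We bound the left side on three time ranges.

- For $n<T$, we have $v^n=0$.
- For $T\le n<T'$, (3) gives $\mathcal R_s^n=\sum_t(G_{ts}^n-\hat G_{ts}^n)$. Since $\hat u^T=u^*(y^T)$, (4) gives $|\mathcal R^n|\le C\varrho^{n-T}|\epsilon^T|$ for some fixed $\varrho<1$.
- For $n\ge T'$, we have $\mathcal R_s^n=\sum_t(u_{ts}^{T'}-\hat G^n_{ts})$. Both $u^{T'}$ and $\hat G^n$ are within $|\epsilon^T|+|\epsilon^{T'}|$ of $u^*(y^{T'})$. Also $v^n=(1-a_0)^{n-T'+1}v^{T'-1}$.

Since $\|v\|\le\|\Delta\hat y\|$, it follows that $\langle\mathcal R,v\rangle\le C(|\epsilon^T|+|\epsilon^{T'}|)\|\Delta\hat y\|$. Young's inequality turns (11) into (7), and Lemma 2 applies. ∎

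### B. The Edge Inequality

*Proof of Lemma 3.* Here $c$, $C$ and all implied constants are absolute. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly, as $\alpha/d\to0$.

Reversing the spin at $t$ if necessary, assume $r=r_{st}\ge0$. Put $\gamma=(d-\alpha)r^2/\alpha\in[0,1]$. We have $r\le2/d$ and $r^2\le3\alpha/(2d)$. Hence
$$r=o(1),\qquad\alpha\gamma=o(1),\qquad\frac{r^2}{\sqrt\alpha}+\frac{r^3}\alpha=\frac{o(1)}d.\tag{12}$$
We assume $r\le\frac14$. Write $u=(u_s,u_t)$ for $(u_{ts},u_{st})$, and let $P$ exchange the two coordinates.

**Step 1: weighted estimates.** Nonlinear errors will be measured by
$$Q=Q(y)=\big\|(|y|+|Sy|)\Delta y\big\|^2.$$
Let $Q_0=Q(y_s)+Q(y_t)$ be the sum of the same quantity over the two scalar sequences.

For $\psi(a)=|a|a$, the distance $|\psi(a)-\psi(b)|$ lies between $\frac12(|a|+|b|)|a-b|$ and $(|a|+|b|)|a-b|$. The triangle inequality for $\psi(y)$ therefore gives
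$$\big\|(|y|+|S^jy|)(S^jy-y)\big\|\le2|j|\sqrt Q.\tag{13}$$

Call a scalar or matrix filter $Y$ *tame* if the coefficients of $Y(z)$ and of $(z-1)Y'(z)$ have $\ell^1$ norm $O(1)$. Sums, products and adjoints of tame filters are tame, as are $S^{\pm1}$ and $K$. For $|\rho|\le\frac14$, the filter $Y=(\mu+\rho)^{-1}$ is also tame. Indeed, its coefficients are $\alpha(1-\alpha-\alpha\rho)^{j-1}$ at $S^{-j}$ for $j\ge1$, and $(z-1)Y'=-Y+(1+\rho)Y^2$.

Call a sequence $f=Y\Delta y$ tame when $Y$ is tame. Such a sequence equals $\sum_jc_j(S^jy-y)$ with $\sum|j||c_j|\le C$. By (13) and the convolution inequality in $\ell^4$,
$$\big\|(|y|+|Sy|)f\big\|+\|f\|_4^2\le C\sqrt Q.\tag{14}$$

Next define
$$\delta=\sum_{j\ge1}\alpha(1-\alpha/2)^{j-1}|S^{-j}y-y|,\qquad\Omega=|y|^2\delta+|y|\delta^2+r\delta^3.$$
Inequality (13) and Jensen's inequality give $\||y|\delta\|+\|\delta\|_4^2\le C\sqrt Q/\alpha$. Since $r\le\sqrt\alpha$, Hölder's inequality gives, for tame $f$,
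$$\langle\Omega,|f|\rangle\le\big(\||y|\delta\|+\|\delta\|_4^2\big)\,\||y|f\|+r\|\delta\|_4^3\|f\|_4\le CQ/\alpha.\tag{15}$$

**Step 2: expansion of the edge response.** All messages under consideration are $O(r)$. With $\sigma=\tanh(\operatorname{artanh}y_t-u_t)$, we have $|\sigma-y_t|\le|u_t|$ and
$$\frac{\partial G_s}{\partial u_t}=-r+\frac{r(1-r^2)\sigma^2}{1-r^2\sigma^2},\qquad
\frac{\partial G_s}{\partial y_t}=\frac r{1-r^2\sigma^2}\cdot\frac{1-\tanh^2u_t}{(1-y_t\tanh u_t)^2}.\tag{16}$$
Thus $\partial_yG=rP+O(r^2)$.

By (4), $|u^*(y)|\le Cr|y|$. At $u=u^*(y)$, (16) therefore gives $\partial_yG=rP+O(r^2|y|^2)$ and $\partial_uG=-rP+O(r|y|^2)$. Put $L=(1+rP)^{-1}rP$ and $\Psi=\Phi_e-\frac12y^{\mathsf T}Ly$. Implicit differentiation yields
$$u^*(y)=Ly+\nabla\Psi(y),\qquad\nabla^2\Psi(y)=O(r^2|y|^2).\tag{17}$$

Let $\epsilon=u-u^*(y)$, $\bar y=\mu^{-1}y$ and $g=y-\bar y$. Then $|g|\le\delta$, and we claim that
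$$\epsilon=-rPg+O(r^2\delta).\tag{18}$$
Fix $n$, and put $A^k=u^k-u^*(y^n)$ and $B^k=A^k-rP(\bar y^k-y^n)$. By (4) and (16),
$$\big|G^k-u^*(y^n)-rP(y^k-y^n)\big|\le r|A^k|+Cr^2|y^k-y^n|.$$
Hence the bounded sequence $\zeta^k=|B^k|+4r|A^k|$ satisfies
$$\zeta^{k+1}\le(1-\alpha/2)\zeta^k+C\alpha r^2|y^k-y^n|.$$
Iterating from $-\infty$ gives $\zeta^n\le Cr^2\delta^n$, which proves (18).

Put $E=G-u^*(y)+rP\epsilon$. Apply the mean value theorem between $u$ and $u^*(y)$, both of which are $O(r(|y|+\delta))$. By (16) and (18),
$$E_s=-r^2y_t^2g_s+O(r^3\Omega),\qquad |E|\le Cr^2\Omega,\tag{19}$$
and symmetrically for $E_t$.

The recursion $\mu u=G$ gives $\epsilon=R(E-\Delta u^*(y)/\alpha)$, where $R=(\mu+rP)^{-1}$ is tame. Substituting into $G=u^*(y)-rP\epsilon+E$, we obtain the exact identity
$$G=rP\mu Ry+\nabla\Psi(y)+rPR\big(\Delta\nabla\Psi(y)/\alpha-E\big)+E.$$

Pair this identity with $v=\sum_jV_j(S^jy-y)$. Taylor's formula, (13) and (17) give $\langle\nabla\Psi(y),v\rangle=[\Psi]+O(r^2Q)$. For the third term, note that $PR^*v$ is tame and that $|\Delta\nabla\Psi(y)|\le Cr^2(|y|+|Sy|)^2|\Delta y|$. By (14), (15) and (19), that term contributes $O(r^3Q/\alpha)$. Thus, by (12),
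$$\langle G,v\rangle=\langle rP\mu Ry,v\rangle+[\Psi]+\langle E,v\rangle+o(1)Q/d.\tag{20}$$

**Step 3: the linear terms.** Define
$$\Lambda=\Big\langle\Big(\frac{\alpha\mu}d-rP\mu R\Big)y,v\Big\rangle-\Big[\frac\alpha{2d}|y|^2-\frac12y^{\mathsf T}Ly\Big].$$
We diagonalize $rP$, whose eigenvalues are $\rho=\pm r$. For $z=e^{i\omega}$, put
$$\xi=z-1,\qquad w=|\xi|^2/4,\qquad a=\alpha(1+\rho),\qquad b=a-d\rho.$$
On the eigenspace of $\rho$, the filter in $\Lambda$ has symbol $Y=(\xi+\alpha)(\xi+b)/(d(\xi+a))$.

Write $K^*Y=Y(1)(1+S)/2+\tilde Y\Delta$. The first summand produces exactly the boundary term subtracted in $\Lambda$. Since $(1+z)/\xi$ is imaginary and $1/K=1-\kappa\bar\xi$, Parseval's identity gives
$$\Lambda=\sum_\rho\int_{-\pi}^{\pi}\frac{p_\rho(w)}{2d|\xi+a|^2}\,|\hat v_\rho(\omega)|^2\,\frac{d\omega}{2\pi},\tag{21}$$
where $\hat v_\rho$ is the Fourier transform of the corresponding component of $v$, and
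$$p_\rho(w)=2\operatorname{Re}\frac{(1-\kappa\bar\xi)(\bar\xi+a)(\xi+\alpha)(\xi+b)}\xi.$$

The identity $2\operatorname{Re}(z^j/\xi)=\sin((j-\frac12)\omega)/\sin(\omega/2)$ shows that $p_\rho$ is a polynomial of degree at most two in $w$. Its coefficient of $w^2$ is $8(1+\eta)(1-\alpha)(1-b)$, and
$$p_\rho(0)=\alpha(\eta ab+2\rho b+2a)=(2+\eta\alpha)\alpha^2(1-\gamma),$$
$$p_\rho(1)=(2+\eta)(2-a)(2-\alpha)(2-b).$$
The value of $\eta$ was chosen to cancel the terms linear in $\rho$ in $p_\rho(0)$. Since $2-b=2-\alpha+(d-\alpha)\rho$, the two bounds in $\tau_c$ say exactly that these endpoint values are nonnegative.

Write $p_\rho(w)=(1-w)(p_\rho(0)+Bw)+p_\rho(1)w^2$, where
$$B=p_\rho(1)-8(1+\eta)(1-\alpha)(1-b).$$
The coefficient of $\eta$ in $B$ vanishes at $\alpha=a=b=0$, so it is $O(\alpha+dr)$. As $\eta=O(1/d)$, its contribution is $o(1)$. Also $a=\alpha+o(1)$. Therefore
$$B=8(1-\alpha)+2\alpha^2(2-b)+o(1)\ge8(1-\alpha)-o(1).$$
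Using $\alpha\gamma=o(1)$, we get
$$\alpha^2(1-\gamma)+B\ge(2-\alpha)^2+4(1-\alpha)-o(1)\ge1+4\gamma-o(1).$$
Since $p_\rho(0)\ge(1+w)\alpha^2(1-\gamma)$, it follows for small $\alpha/d$ that
$$p_\rho(w)\ge(1-w)\Big(\alpha^2(1-\gamma)+\big(\gamma+\tfrac15\big)|\xi|^2\Big)+p_\rho(1)w^2.\tag{22}$$

Split $v=v_1+v_2+v_3$ into the tame sequences
$$v_1=\frac{1+S}2\mu^{-1}v,\qquad v_2=\frac{1+S}2(1-\mu^{-1})v,\qquad v_3=-\frac12\Delta v.$$
We have $|1+z|^2/4=1-w$. Also $|\xi+a|=(1+o(1))|\xi+\alpha|$, because $|\xi+\alpha|\ge\alpha$. Thus (21) and (22) give
$$\Lambda\ge\frac{1-o(1)}{2d}\Big((1-\gamma)\|v_1\|^2+\big(\gamma+\tfrac15\big)\|v_2\|^2\Big).\tag{23}$$
On the eigenvector $(1,1)$, where $\rho=r$, we have $p_\rho(1)\ge1$ and hence $p_\rho(w)\ge\frac45w$. Since $|\xi+a|\le2$, we also get
$$\Lambda\ge\frac1{20d}\|v_{3,s}+v_{3,t}\|^2.\tag{24}$$

**Step 4: the leading nonlinear term.** By (15) and (19),
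$$\langle E_s,v_s\rangle=-r^2\langle y_t^2g_s,v_s\rangle+O(r^3Q/\alpha).$$
The sequences $\Delta g=(1-\mu^{-1})\Delta y$ and $g-v_1/\alpha=K(\kappa S^{-1}-\frac12)\Delta g$ are tame.

For the contribution of $v_3$, sum by parts and use
$$|\Delta(y_t^2g_s)|\le|Sy|^2|\Delta g|+(|y|+|Sy|)|\Delta y|\,\delta.$$
That contribution is at most $Cr^2(Q+\sqrt Q\,\|\delta\|_4\|v\|_4)\le Cr^2Q/\sqrt\alpha$.

In the contribution of $v_1+v_2$, we may replace $g$ by $v_1/\alpha$ at cost $O(r^2Q)$, by (14). What remains is
$$-\frac{r^2}\alpha\langle y_t^2v_{1,s},v_{1,s}+v_{2,s}\rangle\le\frac\gamma{2(d-\alpha)}\big(\|v_{2,s}\|^2-\|y_tv_{1,s}\|^2\big).$$
Put $\Xi=\frac\gamma{2d}\big(\|y_tv_{1,s}\|^2+\|y_sv_{1,t}\|^2\big)$. Add the estimates for $s$ and $t$, and use (12), (23) and $\gamma/(\gamma+\frac15)\le\frac56$. For small $\alpha/d$,
$$\langle E,v\rangle\le\tfrac9{10}\Lambda-\Xi+o(1)Q/d.\tag{25}$$

**Step 5: absorbing the errors.** Apply (8) to $\varphi(y)=I(y)-y^2/2$ in each coordinate. Since $\varphi''(y)\ge y^2$, the two remainders sum to at least $cQ_0$. Together with (20) and (25), this gives
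$$[\Phi_e]+\frac{\mathcal D(y_s)+\mathcal D(y_t)}d-\langle G,v\rangle\ge\frac{cQ_0}d+\frac\Lambda{10}+\Xi-o(1)\frac Qd.\tag{26}$$
It remains to show that $Q\le C(Q_0+d\Lambda+d\Xi)$.

We have $\|v\|_4^4\le\|\Delta y\|_4^4\le CQ_0$ and $\Delta y=(1+\kappa)v-\kappa S^{-1}v$. Shifting a weight $y$ by one time step changes it by $\Delta y$. Hence
$$Q\le C\big(Q_0+\|y_tv_s\|^2+\|y_sv_t\|^2\big).$$
By (23), (24) and the scalar case of (14), the three parts of $y_tv_s$ satisfy
$$\begin{aligned}
\|y_tv_{1,s}\|^2&\le\gamma\|y_tv_{1,s}\|^2+(1-\gamma)\|v_1\|^2\le Cd(\Xi+\Lambda),\\
\|y_tv_{2,s}\|^2&\le Cd\Lambda,\\
\|y_tv_{3,s}\|^2&\le2\|y_tv_{3,t}\|^2+2\|v_{3,s}+v_{3,t}\|^2\le C(Q_0+d\Lambda).
\end{aligned}$$
The same bounds hold with $s$ and $t$ exchanged. This proves the bound on $Q$. So the right side of (26) is nonnegative once $d/\alpha$ exceeds an absolute constant. ∎

### C. Periodic Orbits Above the Threshold

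*Proof of Theorem 1(ii).* Put $\tau=\tanh(\alpha\beta)$ and take all fields to be zero.

**Case 1: $(d-\alpha)\tau>2-\alpha$.** On any $d$-regular graph, set every coupling to $-\beta$. Equal messages remain equal and evolve by the odd map
$$f(u)=(1-\alpha)u-\alpha\operatorname{artanh}\big(\tau\tanh((d-\alpha)u/\alpha)\big).$$
Here $f'(0)<-1$, while $f(u)+u\to\infty$ as $u\to\infty$. Thus $f(u)=-u$ for some $u>0$, which gives an orbit of period two.

**Case 2: $\tau_1:=\sqrt{\alpha/(d-\alpha)}<\tau\le(2-\alpha)/(d-\alpha)$.** This forces $\alpha<1$. We will place a simple eigenvalue of the Jacobian at a nonreal root of unity, and then apply the implicit function theorem.

*The model.* Let $\lambda_*=2\sqrt{\alpha(d-\alpha)}\in(0,d)$. Choose $d-2$ signs whose sum $b$ satisfies $|\lambda_*-b|<2$, and write $\lambda_*=b+2\cos2\pi x$ with $0<x<\frac12$.

Take the Cartesian product of a cycle of length $\ell$ and the $(d-2)$-dimensional cube. On cycle edges put $r_{st}=r_1$. On cube edges put $r_{st}=\pm r_2$, using one chosen sign for each direction. Restrict the iteration to messages invariant under cube translations and the reflection $j\mapsto-j$ of the cycle. Let $J$ be its Jacobian at zero.

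*The spectrum.* Write an eigenvalue of $J$ as $z=1-\alpha+\alpha\mu$, with $\mu$ now a complex number. If $|z|=1$, then $|\mu|\ge1$. The eigenvalue equations are
$$\mu u_{ts}=r_{st}(H_t-u_{st}),\qquad\alpha H_s=\sum_tu_{ts}.$$
For $|\mu|>\max|r_i|$, the first gives $u_{ts}=r_{st}(\mu H_t-r_{st}H_s)/(\mu^2-r_{st}^2)$. The resulting Schur complement is diagonal in the basis $\cos(2\pi kj/\ell)$, $0\le k\le\ell/2$. So these eigenvalues, with algebraic multiplicity, correspond to the zeros of the functions
$$\chi_k=\alpha-2h\Big(r_1,\cos\frac{2\pi k}\ell\Big)-(d-2)\,h\Big(r_2,\frac b{d-2}\Big),\qquad h(r,c)=\frac{r(c\mu-r)}{\mu^2-r^2}.$$
At $r_1=r_2=r=t\tau_1$, the equation $\chi_k=0$ becomes
$$\mu^2-2t(\lambda_k/\lambda_*)\mu+t^2=0,\qquad\lambda_k=b+2\cos(2\pi k/\ell).\tag{27}$$

Choose a large $\ell$ for which the fractional part of $\ell x$ is not in $(0,\frac14)$. There are infinitely many such $\ell$, whether $x$ is rational or not. Then no $\lambda_j$ lies in $(\lambda_*,\lambda_*+c/\ell)$, where $c>0$ depends only on $x$.

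Let $\lambda_k=\lambda_*\cos\varphi$ be the largest $\lambda_j$ strictly below $\lambda_*$. Its roots in (27) are $te^{\pm i\varphi}$. Choose $t>0$ with $|1-\alpha+\alpha te^{i\varphi}|=1$. Then $1<t\le1/\cos\varphi=1+O(1/\ell)$, so $r<\tau$ for large $\ell$.

These two eigenvalues are simple, and $J$ has no others on the unit circle:

- Every nonreal root of (27) has modulus $t$. The circles $|\mu|=t$ and $|z|=1$ meet in only two points, and the $\lambda_j$ are distinct.
- The value $z=1$ would require $\lambda_j=\lambda_*(t+1/t)/2$. This exceeds $\lambda_*$ by a positive amount of size $O(\ell^{-2})$, which the choice of $\ell$ excludes.
- The value $z=-1$ is excluded by the row-sum bound $|z-1+\alpha|\le(d-\alpha)r<2-\alpha$.

*Moving the eigenvalue.* We have
$$\partial_rh=\frac\mu2\Big(\frac{1+c}{(\mu+r)^2}-\frac{1-c}{(\mu-r)^2}\Big).$$
The ratio $(\mu+r)/(\mu-r)$ is nonreal and has positive real part, so its square is nonreal. Distinct values of $c$ therefore give derivatives that are linearly independent over $\mathbb R$. Moreover, $\cos(2\pi k/\ell)$ tends to $\cos2\pi x$ strictly from below, so it differs from $b/(d-2)$ for large $\ell$.

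It follows that $(r_1,r_2)\mapsto z$ is a local diffeomorphism onto an open subset of $\mathbb C$. After a small change of parameters, $z$ is a nonreal root of unity, say of order $n_0$. We still have $|r_i|<\tau$, and $z,\bar z$ are still the only eigenvalues on the unit circle.

*The orbit.* Let $f_{\mathbf r}$ be the update map with parameters $\mathbf r=(r_1,r_2)$. On real $n_0$-periodic sequences, $S-J$ has the kernel $\{\operatorname{Re}(cz^n\mathbf e):c\in\mathbb C\}$, where $J\mathbf e=z\mathbf e$. Its range $\mathcal U$ is a complement of this kernel. Put $u_0^n=\operatorname{Re}(z^n\mathbf e)$ and consider
$$\varepsilon^{-1}(S-f_{\mathbf r})\big(\varepsilon(u_0+u_1)\big)=0,\qquad u_1\in\mathcal U.$$
The left side extends smoothly to $\varepsilon=0$, where it vanishes at $u_1=0$ and the chosen parameters. Its derivative in $u_1$ maps $\mathcal U$ bijectively to itself. Its derivative in a direction $\dot{\mathbf r}$, projected onto the kernel along $\mathcal U$, is $-\operatorname{Re}(\dot z\,z^n\mathbf e)$. This is a bijection onto the kernel by the previous paragraph.

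The implicit function theorem gives a solution for every small $\varepsilon\ne0$, with $|r_i|<\tau$ and $u_1$ small. The sequence $\varepsilon(u_0+u_1)$ is a nonconstant periodic orbit. ∎

**Remark 1.** Uniqueness cannot be added to Theorem 1(i). If $\tanh(\alpha\beta)>\alpha/(d-\alpha)$, the scalar map of Case 1 with couplings $+\beta$ has at least three fixed points. Thus (1) marks the uniqueness threshold of this class of models, and $\tau_c$ marks its convergence threshold.

**Remark 2.** Part (i) covers all $\alpha\in(0,1]$ when $d\ge C_0$, and all $d\ge3$ when $\alpha\le3/C_0$. In particular, fix $d\ge3$ and let $\beta\to\infty$. The largest interval $(0,\alpha_0)$ on which α-BP always converges for this class has $\alpha_0\sim1/(d\beta^2)$.

## V. Explicit Convergence Conditions for Finite State Spaces

We now give a condition for an individual model, with no unspecified constant. For a tuple $\nu=(\nu_s)$ of vectors of sum zero, put
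$$\Theta(\nu)=2\sum_{(s,t)\in\mathcal E}\sum_{a,b}\nu_s(a)\nu_t(b)\log\phi_{st}(a,b).$$
Let $\lambda_-,\lambda_+\ge0$ be the least numbers such that $-\lambda_-|\nu|^2\le\Theta(\nu)\le\lambda_+|\nu|^2$ for all $\nu$. Both are at most $\max_s\sum_t\beta_{st}$. For an Ising model, $-\lambda_-$ and $\lambda_+$ are the extreme eigenvalues of the signed matrix $(\theta_{st})$. Finally, let
$$\Gamma_\alpha=\max_s\sum_{t\in\mathcal N(s)}\beta_{st}^2\,e^{10\alpha\beta_{st}}.$$

**Theorem 2.** *Consider any positive pairwise MRF over a finite alphabet, and let $\alpha\in(0,1]$. If*
$$\alpha\big(1+\lambda_-+(2+5\alpha)\Gamma_\alpha\big)<2,\tag{28}$$
*then α-BP converges to a fixed point from every initialization. If in addition*
$$\lambda_++5\alpha\Gamma_\alpha<1,\tag{29}$$
*then the fixed point is unique and the convergence is geometric.*

*Proof.* We first estimate $Du_e^*$. Put $k=\alpha\beta_e$. A matrix $A$, viewed as a map from vectors of sum zero to functions modulo constants, has norm
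$$\tfrac14\max|A(a,b)-A(a',b)-A(a,b')+A(a',b')|.$$
This holds because the extreme points of the unit ball are half-differences of point masses.

Let $\pi$ be as in Lemma 1. Its cross-ratios lie in $[e^{-4k},e^{4k}]$. Averaging the corresponding inequalities over $a'\sim q_s$ and $b'\sim q_t$, and using (5), gives $|\log\pi|\le4k$. Thus the entries of $\pi-1-\log\pi$ lie in $[0,8k^2e^{4k}]$. The matrices $\log\pi$ and $\alpha\log\phi_{st}$ define the same map, of norm $k$. Hence
$$\|\pi-\alpha\log\phi_{st}\|\le4k^2e^{4k},\qquad\|\pi\|\le k(1+4ke^{4k})\le ke^{6k}.$$
At $u_e^*$, the derivative $\partial_qG_e$ has off-diagonal blocks $\pi$ and $\pi^{\mathsf T}$, and $Du_e^*=\partial_qG_e+(\partial_uG_e)Du_e^*$. By (4) and $(1-\tau_e)^{-1}\le e^{2k}$,
$$\|Du_e^*\|\le L_e:=ke^{8k}.$$
Furthermore, $Du_e^*$ is within $4k^2e^{4k}+\tau_eL_e\le5k^2e^{8k}$ of the map whose off-diagonal blocks are $\alpha\log\phi_{st}$ and its transpose. Summing over the edges gives
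$$\Big|\sum_e\nabla^2\Phi_e[\nu_e,\nu_e]-\alpha\Theta(\nu)\Big|\le5\alpha^2\Gamma_\alpha|\nu|^2.\tag{30}$$

Now consider one step $(q,\epsilon)\to(q',\epsilon')$, and put $\nu=q'-q$. Pairing (3) with $\nu$ gives
$$F(q')-F(q)=-\sum_s\big(KL(q_s\|q'_s)+(1-\alpha)KL(q'_s\|q_s)\big)+\sum_e\big(\langle G_e,\nu_e\rangle-\Phi_e(q_e')+\Phi_e(q_e)\big).$$
Apply Pinsker's inequality, (4), Lemma 1 and (30). This yields
$$F(q')-F(q)\le-\tfrac12\big(2-\alpha-\alpha\lambda_--5\alpha^2\Gamma_\alpha\big)|\nu|^2+\sum_e\tau_e|\epsilon_e||\nu_e|.\tag{31}$$

Edges with $\beta_e=0$ contribute nothing to the last sum. For the others, put $\eta_e=\alpha(1-\tau_e)$. By (6) and convexity of the square,
$$|\epsilon'_e|^2\le(1-\eta_e)|\epsilon_e|^2+L_e^2|\nu_e|^2/\eta_e.$$
Therefore
$$\tau_e|\epsilon_e||\nu_e|\le\frac{\tau_e}{2L_e}\Big(\eta_e|\epsilon_e|^2+\frac{L_e^2}{\eta_e}|\nu_e|^2\Big)\le\frac{\tau_e}{2L_e}\big(|\epsilon_e|^2-|\epsilon'_e|^2\big)+\frac{\tau_eL_e}{\eta_e}|\nu_e|^2.$$
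Here $\tau_eL_e/\eta_e\le\alpha\beta_e^2e^{10\alpha\beta_e}$. Substituting into (31) shows that $F+\sum_e\frac{\tau_e}{2L_e}|\epsilon_e|^2$ decreases in each step by at least
$$\tfrac12\Big(2-\alpha\big(1+\lambda_-+(2+5\alpha)\Gamma_\alpha\big)\Big)|\nu|^2.$$
Under (28), summing over time gives (7), so Lemma 2 proves convergence.

Finally, $\sum_a\nu_s(a)^2/q_s(a)\ge\|\nu_s\|_1^2$. By (30),
$$\nabla^2F[\nu,\nu]\ge\alpha(1-\lambda_+-5\alpha\Gamma_\alpha)|\nu|^2.$$
Under (29), $F$ is strongly convex, and the second part of Lemma 2 applies. ∎

**Corollary 1.** *On every positive pairwise MRF over a finite alphabet, α-BP converges from every initialization whenever*
$$0<\alpha\le\frac1{5(1+\lambda_-+\Gamma_0)},\qquad\Gamma_0=\max_s\sum_{t\in\mathcal N(s)}\beta_{st}^2.$$

*Proof.* Since $\beta_e\le(1+\Gamma_0)/2$, we have $10\alpha\beta_e\le1$ and hence $\Gamma_\alpha\le3\Gamma_0$. Also $2+5\alpha\le3$. The left side of (28) is therefore at most $9/5$. ∎

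By Remark 2, the order $1/\Gamma_0$ at strong coupling cannot be improved.

## VI. Examples

We apply Theorem 2 to dense models of the two kinds tested in [1]. The eigenvalue limits used below are the standard ones for Wigner and sample covariance matrices [21].

### A. Couplings with Random Signs

On the complete graph with $N$ nodes, let $\theta_{st}=\pm b/\sqrt N$ with independent fair signs, and let the fields be arbitrary. Then $\lambda_\pm\to2b$ in probability, and $\Gamma_\alpha\to b^2$. With probability tending to one, α-BP converges from every initialization if
$$\alpha\big(1+2b+(2+5\alpha)b^2\big)<2.$$
If also $2b+5\alpha b^2<1$, the limit is unique and the rate is geometric. In contrast, both the norm and the spectral radius of $M$ equal
$$1-\alpha+(N-1-\alpha)\tanh(\alpha b/\sqrt N)\sim\alpha b\sqrt N.$$

### B. MIMO Detection

Let a binary signal pass through an $N\times N$ channel matrix $\mathbf H$ with independent $\mathsf N(0,1/N)$ entries, with Gaussian noise of variance $\sigma_w^2$. The posterior has couplings $\theta_{st}=-(\mathbf H^{\mathsf T}\mathbf H)_{st}/\sigma_w^2$ for $s\ne t$.

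In probability, the largest eigenvalue of $\mathbf H^{\mathsf T}\mathbf H$ tends to $4$. Uniformly over its rows, the diagonal entry tends to $1$, the off-diagonal entries tend to $0$, and their sum of squares tends to $1$. Hence $\lambda_-\to3\sigma_w^{-2}$ and $\Gamma_\alpha\to\sigma_w^{-4}$.

With probability tending to one over the channel, α-BP therefore converges for every observation and every initialization if
$$\alpha\big(1+3\sigma_w^{-2}+(2+5\alpha)\sigma_w^{-4}\big)<2.$$
At every noise level, this gives a range of $\alpha$ that does not depend on $N$.

## VII. Conclusion

Lowering $\alpha$ makes α-BP converge on every positive discrete pairwise model, including models with several fixed points. For binary models of bounded degree and coupling, we found the exact threshold when $d/\alpha\ge C_0$. We have not computed $C_0$. Whether Theorem 1(i) holds for all $d\ge3$ and all $\alpha\in(0,1]$ remains open. Edge-dependent powers and powers above one, which the theorem of [1] permits, are not covered by our results.
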